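# Dimension-Free Convergence Rates for Spherical Biquadratic Polynomial Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $m\times n$ biquadratic tensor, Chen, Chen and Qi bounded the error of proximal alternating minimization (PAM) by $O(k^{-1/(4\cdot81^{m+n}-2)})$. We show that the rate is governed by the number of algebraic conditions that the tensor satisfies. For every $p<\min\{m,n\}$, the error is $O(k^{-1/p})$ for all tensors outside an algebraic set of codimension $p+1$, where $p=0$ means linear convergence. At strict local minimizers this holds for all $p<\max\{m,n\}$. The exponent and the codimension are both exact, and the underlying Kurdyka–Łojasiewicz estimate fails at $p=3\min\{m,n\}$ when $m,n\ge3$. The rates hold from almost every initial point when the proximal parameters are positive, and from every initial point if a simple restart rule is added. In both cases the limit yields a KKT point of the biquadratic problem itself.

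**Keywords:** biquadratic tensor, proximal alternating minimization, Kurdyka–Łojasiewicz exponent, convergence rate.

## 1 Introduction

Minimizing a form over a product of unit spheres is a basic nonconvex problem of multilinear algebra. The case treated here is biquadratic polynomial programming (BPP):
$$
\min\ f(x,y)=\mathcal Axyxy\quad\text{s.t.}\quad (x,y)\in\mathbb D_1:=S^{m-1}\times S^{n-1}.\tag{1}
$$
It occurs in tests for strong ellipticity and for quantum entanglement, and it is NP-hard [15]. Chen, He, Wang and Zhou [4] replaced (1) by the multilinear problem
$$
\min\ F_\alpha(t)=\mathcal Auvwz-\alpha\langle u,w\rangle\langle v,z\rangle\quad\text{s.t.}\quad t=(u,v,w,z)\in\mathbb D_2:=\mathbb D_1\times\mathbb D_1,\tag{2}
$$
and applied proximal alternating minimization (PAM) to its four blocks. The main convergence theorem of Chen, Chen and Qi [3, Section 5] states that the iterates tend to a KKT point $\bar t$ of (2), with
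$$
\|t^{(k)}-\bar t\|=O\big(k^{-1/(4\cdot81^{m+n}-2)}\big).\tag{3}
$$
The exponent comes from the Kurdyka–Łojasiewicz (KL) estimate of D'Acunto and Kurdyka [6]. A similar analysis for symmetric tensors is given in [5].

The closest work on faster rates concerns the higher-order power method. Uschmajew [19] proved its convergence, and Hu and Li [11] proved that the convergence is linear for a generic tensor; see [10,12] for extensions. Sublinear convergence does occur [8]. The genericity arguments rest on nondegenerate critical points, so they give no information once the tensor lies on the discriminant hypersurface.

In singularity theory, Teissier [18] related Łojasiewicz exponents and the codimension of equisingular strata to the integral closure of the Jacobian ideal. That theory works in a versal unfolding, whereas a quartic has no free Taylor coefficients beyond order four. For a fixed degree, the versality theorem of du Plessis and Wall [7] requires isolated singularities whose total Tjurina number is bounded in terms of the degree. Our main step, Lemma 5, replaces versality for biquadratic forms in a range that grows linearly with the dimension.

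Let $2\le m\le n$. The contributions of this paper are the following.

**(1)** For each $p\ge0$ we construct an algebraic set $\Sigma_p$ of codimension at least $p+1$, outside which (3) improves to
$$
\|t^{(k)}-\bar t\|=O(k^{-1/p}).
$$
This holds if $p<m$, and also if $p<n$ and the limit gives a strict local minimizer. A weaker dimension-free rate holds for all $p$ (Theorems 1 and 4).

**(2)** A KKT point of (2) need not give a KKT point of (1). We show that all such points are strict saddles. They are avoided from almost every initial point if the proximal parameters are positive, and from every initial point under a restart rule (Theorems 2 and 3). The rates above apply to these runs.

**(3)** The rate $k^{-1/p}$ is attained on a set of codimension $p$, from an open set of initial points (Theorem 5). For $m\ge3$, the range $p<m$ in the KL estimate is optimal up to a factor of three (Theorem 6).

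Section 2 collects the tools, and Section 3 proves the KL estimate. Section 4 compares (1) with (2), and Section 5 treats the algorithm. Lower bounds are given in Section 6 and open questions in Section 7.

## 2 Preliminaries

Let $\mathbb B$ be the space of real tensors $\mathcal A=(a_{ijkl})$ with $i,k\in[m]$, $j,l\in[n]$ and $a_{ijkl}=a_{kjil}=a_{ilkj}$. Throughout, $2\le m\le n$ and
$$
\alpha>\max_{\mathbb D_1}f.\tag{4}
$$
By the Cauchy–Schwarz inequality, the choice $\alpha\ge\|\mathcal A\|_F$ of [3] implies (4), except in the trivial case $\mathcal A=\alpha\,x\circ y\circ x\circ y$ with $(x,y)\in\mathbb D_1$.

We write $\operatorname{grad}$ for the Riemannian gradient. For $N\ge2$, a function $h$ *satisfies* $\mathrm{KL}(N)$ at a point $a$ if
$$
|h-h(a)|^{1-1/N}=O(\|\operatorname{grad}h\|)\quad\text{near }a.
$$
Thus $1/N$ is the number $\tau$ of [3].

**Lemma 1** [6]. *A polynomial of degree at most four in $d\ge1$ variables satisfies $\mathrm{KL}(4\cdot9^{d-1})$ at every point.*

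**Lemma 2** [1,9]. *Suppose that $t^{(k)}\in\mathbb D_2$ and that, for some $a,b>0$ and all large $k$,*
$$
F_\alpha(t^{(k)})-F_\alpha(t^{(k+1)})\ge a\|t^{(k+1)}-t^{(k)}\|^2,\qquad
\|\operatorname{grad}F_\alpha(t^{(k+1)})\|\le b\|t^{(k+1)}-t^{(k)}\|.
$$
*Then $t^{(k)}$ converges to a KKT point $\bar t$ of (2). If $\mathrm{KL}(N)$ holds at $\bar t$, the convergence is R-linear for $N=2$, and the error is $O(k^{-1/(N-2)})$ for $N>2$.*

We use the following facts on semialgebraic sets [2].

- First-order definable sets are semialgebraic.
- Dimension does not increase under semialgebraic maps. It is preserved by finite-to-one maps and by Zariski closure.
- If all fibers of a semialgebraic surjection have dimension $i$, the dimensions of its source and target differ by $i$.
- A semialgebraic set covered by countably many semialgebraic sets of dimension at most $i$ has dimension at most $i$.

An *arc* is a nonconstant analytic curve $\beta(s)$ with $\beta(0)=0$, and $\operatorname{ord}$ denotes the order of vanishing at $s=0$. The curve selection lemma gives the following standard criterion.

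**Lemma 3.** *Let $\phi$ be a polynomial and $\psi$ a polynomial map. Then $\phi=O(\|\psi\|)$ near $0$ if and only if $\operatorname{ord}\phi(\beta)\ge\operatorname{ord}\psi(\beta)$ for every arc $\beta$.*

If $g(\zeta)$ is a polynomial with $g(0)=0$, differentiation along an arc and Lemma 3 give
$$
\operatorname{ord}g(\beta)\ge\operatorname{ord}\beta+\operatorname{ord}\nabla g(\beta),\qquad g=O(\|\zeta\|\,\|\nabla g\|).\tag{5}
$$
The second estimate is the Bochnak–Łojasiewicz inequality.

## 3 KL exponents of biquadratic tensors

Let $(x,y)$ be a KKT point of (1) with value $\mu$. Choose orthogonal matrices $O_x,O_y$ with first columns $x,y$, depending semialgebraically on $x,y$. For $\zeta=(\xi,\eta)\in\mathbb R^{m-1}\times\mathbb R^{n-1}$, define the *local model*
$$
g(\zeta)=f\big(O_x(1,\xi),O_y(1,\eta)\big)-\mu(1+\|\xi\|^2)(1+\|\eta\|^2).
$$
It belongs to the space $\mathcal W$ of polynomials that have degree at most two in each of $\xi$ and $\eta$, and no constant or linear terms. In the chart $\zeta$ of $\mathbb D_1$, the function $f-\mu$ is $g$ times a positive analytic function. By (5), the two functions satisfy the same KL inequalities.

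The data $(x,y,\mu,g)$ determine $\mathcal A$. This defines a semialgebraic map
$$
\Pi:\mathbb D_1\times\mathbb R\times\mathcal W\to\mathbb B
$$
between sets of equal dimension, because $\dim\mathcal W=\dim\mathbb B-(m+n-1)$.

Call $(x,y)$ *simple* if $\mu$ is a simple eigenvalue of the $n\times n$ matrix of the quadratic form $f(x,\cdot)$. Equivalently, $\nabla^2_{\eta\eta}g(0)$ is nonsingular. Every strict local minimizer is simple, since $f(x,\cdot)$ is constant on the unit sphere of the eigenspace.

Let $\mathfrak m\subset\mathbb R[\zeta]$ be the ideal of the origin. Let $X$ and $Y$ be the spaces of affine functions of $\xi$ and of $\eta$, respectively. Write $XY$ for the span of their products, and put $E=XY\cap\mathfrak m$. A product of two elements of $E$ lies in $\mathcal W$. For $g\in\mathcal W$ and $j\ge1$, set $\omega_j^g=\|\nabla g\|+\|\zeta\|^j$ and define the ideals
$$
I_j(g)=\{\phi:\phi=O(\omega_j^g)\text{ near }0\},\qquad I_\infty(g)=\{\phi:\phi=O(\|\nabla g\|)\text{ near }0\}.
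$$
Then $I_1=\mathfrak m$, $\mathfrak m^j\subset I_j$ and $\mathfrak mI_j\subset I_{j+1}\subset I_j$. Lemma 3 gives $I_\infty=\bigcap_jI_j$. We measure the degeneracy of $g$ by
$$
\rho(g)=\dim E/(E\cap I_\infty(g)).
$$

The next lemma rests on a real form of Teissier's principle [18] that equisingular deformations of $g$ are bounded by $\|\zeta\|\|\nabla g\|$.

**Lemma 4.** *The set $\{g\in\mathcal W:\rho(g)\ge r\}$ has codimension at least $r$.*

*Proof.* Let $\delta$ be the dimension of this semialgebraic set. Its projection to some coordinate $\delta$-plane has interior points. Hence it contains a polynomial $g$ with $\delta$ coefficients that are algebraically independent over $\mathbb Q$.

Let the derivations $D$ of the field $\mathbb R$ act coefficientwise on polynomials and on formal power series in $s$. A derivation may be prescribed freely on algebraically independent numbers. So the polynomials $Dg$ form a subspace $\mathcal T\subset\mathcal W$ of dimension at least $\delta$. For every arc,
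$$
(Dg)(\beta)=D(g(\beta))-\langle\nabla g(\beta),D\beta\rangle.
$$
Since $D$ does not lower orders, (5) gives
$$
\operatorname{ord}B(\beta)\ge\operatorname{ord}\beta+\operatorname{ord}\nabla g(\beta)\qquad(B\in\mathcal T).\tag{6}
$$

The space $E$ is finite dimensional, so finitely many arcs $\beta_i$ suffice in Lemma 3 to test whether an element of $E$ lies in $I_\infty(g)$. Choose a nonzero linear form $\ell$ with $\operatorname{ord}\ell(\beta_i)=\operatorname{ord}\beta_i$ for all $i$. By (6), if $\phi\in E$ and $\ell\phi\in\mathcal T$, then $\phi\in I_\infty(g)$.

Let $E'$ be a complement of $E\cap I_\infty(g)$ in $E$. The subspace $\ell E'\subset\mathcal W$ then meets $\mathcal T$ only in $0$. Thus $\delta+r\le\dim\mathcal W$. ∎

The number $\rho$ involves only polynomials of low degree. To control high powers of the coordinates, we show that $Y+I_\infty$ is closed under multiplication by $\xi$ outside a set of large codimension.

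**Lemma 5.** *The set $\mathcal Z_Y=\{g\in\mathcal W:XY\not\subset Y+I_\infty(g)\}$ has codimension at least $n$. The set $\mathcal Z_X=\{g\in\mathcal W:XY\not\subset X+I_\infty(g)\}$ has codimension at least $m$.*

*Proof.* We treat $\mathcal Z_Y$. The argument does not use $m\le n$, so it also applies to $\mathcal Z_X$.

*Step 1: reduction to a fixed ideal.* The inclusion $XY\subset Y+I_j$ is equivalent to $XY=Y+(E\cap I_j)$. It holds for $j=1$, and $E\cap I_j=E\cap I_\infty$ for large $j$. Hence $\mathcal Z_Y$ is a countable union of semialgebraic sets
$$
Z=\{g:\ XY\subset Y+I_j(g),\quad XY\not\subset Y+I_{j+1}(g),\quad\dim\Lambda(g)=\delta\},
$$
where $\Lambda(g)=Y\cap I_{j+1}(g)$ is a space of linear forms in $\eta$. Put $Z'=\{\rho\ge n-\delta\}$. By Lemma 4, it suffices to prove
$$
\dim Z+\delta\le\dim Z'.\tag{7}
$$

The map $g\mapsto I_j(g)/\mathfrak m^j$ is semialgebraic, with values in a finite union of Grassmannians. It is enough to prove (7) within each fiber that meets $Z$. We therefore fix an ideal $I$ and restrict both $Z$ and $Z'$ to $\{I_j(g)=I\}$.

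For $g\in Z$, some member $R$ of a fixed basis of $E\cap I$ satisfies
$$
R\notin Y+I_{j+1}(g).\tag{8}
$$
Moreover, $\Lambda(g)$ separates the points of some $\delta$-dimensional coordinate subspace $U$ of the $\eta$-space. After splitting $Z$ into finitely many parts, we may assume that $R$ and $U$ do not depend on $g$.

*Step 2: a deformation inside $\mathcal W$.* Let $I'$ be the ideal generated by $E\cap I$. From $XY\subset Y+I'$ we obtain $\mathbb R[\xi]Y\subset Y+I'$ by induction on the degree in $\xi$. Since $Y\cap I\subset I'\subset I$,
$$
\mathbb R[\xi]Y\cap I\subset I'\subset(E\cap I)+\mathfrak mI.
$$
Fix a linear map $\sigma:\mathbb R[\xi]Y\cap I\to E\cap I$ with $\sigma\phi-\phi\in\mathfrak mI$.

For $g\in Z$ and $e\in U$, the directional derivative $\partial_eg$ lies in the domain of $\sigma$. Define
$$
g_e=g+R\,\sigma(\partial_eg)+\tfrac12\,\partial_e^2g(0)\,R^2\in\mathcal W,\qquad\Psi_e(\zeta)=\zeta+R(\zeta)e.
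$$
As $g$ is quadratic in $\eta$, we have $g\circ\Psi_e=g+R\,\partial_eg+\frac12R^2\partial_e^2g$. Therefore
$$
g_e-g\in I^2,\qquad g_e-g\circ\Psi_e\in\mathfrak mI^2.
$$
Both differences are polynomial in $e$ and vanish at $e=0$. Differentiation maps $I^2$ into $I$ and $\mathfrak mI^2$ into $\mathfrak mI$. So, for fixed $g$ and $\|e\|\le1$, on a fixed neighborhood of $0$,
$$
\|\nabla g_e-\nabla g\|\le C\|e\|\,\omega_j^g,\qquad\|\nabla g_e-\nabla(g\circ\Psi_e)\|\le C\|e\|\,\|\zeta\|\,\omega_j^g.
$$

Let $e$ be small. The first bound gives $I_j(g_e)=I$ and $\|\zeta\|\omega_j^g\le2\omega_{j+1}^{g_e}$. Since $\Psi_e$ is a local diffeomorphism fixing $0$, the second bound then gives
$$
\omega_{j+1}^{g_e}\asymp\omega_{j+1}^g\circ\Psi_e.
$$
Thus $\phi\in I_{j+1}(g)$ if and only if $\phi\circ\Psi_e\in I_{j+1}(g_e)$.

Put $\theta_e\phi=\phi+\partial_e\phi(0)R$. For small $e$, this is a linear automorphism of $\mathbb R[\zeta]$ that preserves $E$. Also $\phi\circ\Psi_e-\theta_e\phi\in\mathfrak mR\subset I_{j+1}(g_e)$. We have shown that
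$$
I_j(g_e)=I,\qquad I_{j+1}(g_e)=\theta_eI_{j+1}(g).\tag{9}
$$
By (8) and (9),
$$
\rho(g_e)\ge\dim E/(E\cap I_{j+1}(g))\ge(n-1-\delta)+1,
$$
so $g_e\in Z'$.

*Step 3: injectivity.* The map $g\mapsto g_e$ is linear on the span of $Z$, and it is the inclusion when $e=0$. Choose $\varepsilon>0$ so that this map is injective and $\theta_e$ is invertible whenever $\|e\|<\varepsilon$. Consider the pairs $(g,e)\in Z\times U$ that satisfy (9) and $\|e\|<\varepsilon$. They form a semialgebraic set of dimension $\dim Z+\delta$, because the fiber over each $g$ contains a ball of $U$.

Suppose that two such pairs give $g_e=\tilde g_{\tilde e}$, and let $\ell\in\Lambda(g)$. By (9), there is $\phi\in I_{j+1}(\tilde g)$ with
$$
\ell+\ell(e)R=\phi+\partial_{\tilde e}\phi(0)R.
$$
Condition (8) for $\tilde g$ forces the two coefficients of $R$ to agree. Hence $\phi=\ell$ and $\ell(e)=\ell(\tilde e)$. Since $\Lambda(g)$ separates the points of $U$, we get $e=\tilde e$, and then $g=\tilde g$.

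So $(g,e)\mapsto g_e$ is a semialgebraic injection into $Z'$, which proves (7). ∎

**Theorem 1.** *For every integer $p\ge0$ there is an algebraic set $\Sigma_p\subset\mathbb B$ of codimension at least $p+1$ with the following property. If $\mathcal A\notin\Sigma_p$ and $(x,y)$ is a KKT point of (1), then $f|_{\mathbb D_1}$ satisfies at $(x,y)$:*

(i) *$\mathrm{KL}(p+2)$, if $p<m$;*

(ii) *$\mathrm{KL}(p+2)$, if $p<n$ and $(x,y)$ is simple;*

(iii) *$\mathrm{KL}(4\cdot9^{p-1})$, if $p\ge1$.*

*For $p\ge m+n-2$ one may take $\Sigma_p=\emptyset$.*

*Proof.* If $p\ge m+n-2$, only (iii) applies, and it is Lemma 1 for the local model.

Otherwise, let $\mathcal Z$ consist of $\{\rho>p\}$, together with $\mathcal Z_Y$ if $p<n$ and with $\mathcal Z_X$ if $p<m$. Let $\Sigma_p$ be the Zariski closure of $\Pi(\mathbb D_1\times\mathbb R\times\mathcal Z)$. Its codimension is at least $p+1$ by Lemmas 4 and 5. Every local model $g$ of a tensor $\mathcal A\notin\Sigma_p$ lies outside $\mathcal Z$.

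Let $p<n$. Then $Y+I_\infty$ is closed under multiplication by each $\xi_i$, so it contains $\mathbb R[\xi]$. Its dimension modulo $I_\infty$ is at most $\rho(g)+1\le p+1$. Hence some nonzero polynomial in $\xi_i$ of degree at most $p+1$ lies in $I_\infty$. Considering its lowest term, we get
$$
\|\xi\|^{p+1}=O(\|\nabla g\|).
$$
In case (i), the same argument applies to $\eta$. In case (ii), the relation $\nabla_\eta g=\nabla^2_{\eta\eta}g(0)\eta+O(\|\xi\|)$ gives $\|\eta\|=O(\|\xi\|+\|\nabla g\|)$. In both cases $\|\zeta\|^{p+1}=O(\|\nabla g\|)$. Now (5) yields $g=O(\|\nabla g\|^{(p+2)/(p+1)})$, which is $\mathrm{KL}(p+2)$.

For (iii), let $V$ be the common kernel of the linear forms in $I_\infty$. Then $\dim V\le\rho(g)\le p$. Let $\pi$ be the orthogonal projection onto $V$, and put $r=\|\nabla g(\zeta)\|$. We have $\|\zeta-\pi\zeta\|=O(r)$. It follows that $\nabla g(\pi\zeta)=O(r)$ and $g(\zeta)-g(\pi\zeta)=O(r^2)$. If $V=0$, we are done. Otherwise, apply Lemma 1 to $g|_V$. ∎

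## 4 Spherical biquadratic programming and its multilinear model

Put $G=-F_\alpha$. This quadrilinear form is symmetric in $(u,w)$ and in $(v,z)$. By (4), $G(x,y,x,y)>0$ for all nonzero $x,y$. Denote the blocks of $t$ also by $t_1,\dots,t_4$. Then $\operatorname{grad}_iG=\nabla_iG-G(t)t_i$.

Call a KKT point of (2) *diagonal* if it has the form $(x,y,\epsilon x,\epsilon y)$ with $\epsilon=\pm1$, and *spurious* otherwise. At a diagonal KKT point, $(x,y)$ is a KKT point of (1).

**Example 1.** Let $m=2$ and $f=(x^\top Bx)\|y\|^2$, where $B$ is symmetric with distinct eigenvalues. Then $F_\alpha=u^\top(B-\alpha\,\mathrm{Id})w\,\langle v,z\rangle$. Every feasible point at which both factors vanish is a KKT point of (2). If $u$ is not an eigenvector of $B$, then neither is $w$, and no pair in $\{u,w\}\times\{v,z\}$ is a KKT point of (1).

To recognize spurious points, define
$$
\Delta(t)=G(u+w,v,u+w,z)\,G(u-w,v,u-w,z).
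$$

**Theorem 2.** *Let $t$ be a spurious KKT point of (2), and let $\lambda=G(t)$. Then the Riemannian Hessian $\mathcal H$ of $F_\alpha$ at $t$ has a negative eigenvalue, and $\lambda\le\|\mathcal A\|_F/\sqrt2$. If $\lambda>0$, then $\Delta(t)<0$.*

*Proof.* We have $\mathcal H=\lambda\,\mathrm{Id}-S$, where $S$ is the compression of $\nabla^2G$ to the tangent space. The diagonal blocks of $S$ vanish. So $\mathcal H$ has negative trace if $\lambda<0$.

If $\lambda=0$, the trace is zero, and it suffices to exclude $S=0$. In that case the bilinear form $G(\cdot,\cdot,w,z)$ vanishes on $u^\perp\times v^\perp$. Since also $\nabla_1G=0$ and $\nabla_2G=0$, it vanishes identically. This contradicts $G(w,z,w,z)>0$.

Let $\lambda>0$, and let $M$ be the symmetric matrix $G(\cdot,v,\cdot,z)$. The KKT equations give
$$
M(u\pm w)=\pm\lambda(u\pm w).
$$
If $z=\epsilon v$, then $\epsilon M$ is positive definite, so $w=\epsilon u$ and $t$ is diagonal. In the same way, $w=\epsilon u$ implies $z=\epsilon v$. Thus $u\pm w\ne0$, and $\Delta(t)<0$.

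Write $u=a\cos\vartheta+b\sin\vartheta$ and $w=a\cos\vartheta-b\sin\vartheta$, with $a,b$ orthonormal and $0<\vartheta<\pi/2$. Then $Ma=\lambda a$ and $Mb=-\lambda b$, so
$$
2\lambda=\mathcal Abvbz-\mathcal Aavaz\le\sqrt2\,\|\mathcal A\|_F.
$$

Now vary $\vartheta$, keeping $a,b,v,z$ fixed. The value of $G$ remains $\lambda$, so the velocity $\dot t$ satisfies $\langle\dot t,\mathcal H\dot t\rangle=0$. The matrices $P=G(a,\cdot,a,\cdot)$ and $Q=G(b,\cdot,b,\cdot)$ are positive definite, and
$$
\operatorname{grad}_2G=(P\cos^2\vartheta-Q\sin^2\vartheta)z-\lambda v.
$$
The derivative of this vector is $-\sin2\vartheta\,(P+Q)z\ne0$. Hence $\mathcal H\dot t\ne0$, and $\mathcal H$ is indefinite. ∎

**Lemma 6.** *Let $\bar t=(x,y,\epsilon x,\epsilon y)$ be a KKT point of (2). If $f|_{\mathbb D_1}$ satisfies $\mathrm{KL}(N)$ at $(x,y)$, then $F_\alpha|_{\mathbb D_2}$ satisfies $\mathrm{KL}(N)$ at $\bar t$.*

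*Proof.* We may take $\epsilon=1$. For $t$ near $\bar t$, put $r=\|\operatorname{grad}G(t)\|$. We have
$$
\operatorname{grad}_3G-\operatorname{grad}_1G=\big(G(\cdot,v,\cdot,z)+G(t)\,\mathrm{Id}\big)(u-w),
$$
and the matrix is uniformly positive definite near $\bar t$. Hence $u-w=O(r)$, and similarly $v-z=O(r)$.

For $t'=(u,v,u,v)$ it follows that $\operatorname{grad}G(t')=O(r)$ and $G(t)-G(t')=O(r^2)$. Moreover, $G(t')=\alpha-f(u,v)$ and $\|\operatorname{grad}f(u,v)\|=\sqrt2\,\|\operatorname{grad}G(t')\|$. Therefore
$$
G(t)-G(\bar t)=O(r^2+r^{N/(N-1)})=O(r^{N/(N-1)}).\qquad∎
$$

## 5 Proximal alternating minimization algorithm

In the method of [3,4], block $i$ minimizes $F_\alpha+\frac{\gamma_i}2\|t_i-t_i^{(k)}\|^2$ on its sphere. We state the updates in closed form and omit the stopping test.

**Algorithm 1 (PAM).** Choose $t^{(0)}\in\mathbb D_2$ and $\gamma_1,\dots,\gamma_4\ge0$. For $k=0,1,\dots$:

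1. For $i=1,\dots,4$ in turn, compute $d_i=\nabla_iG+\gamma_it_i$ at the current point and replace $t_i$ by $d_i/\|d_i\|$. Keep $t_i$ if $d_i=0$. Call the result $t^{(k+1)}$.
2. Output a pair $(x,y)\in\{u,w\}\times\{v,z\}$ with the least value of $f$.

We also consider the following optional step, which reuses the pair from Step 2.

**Restart rule.** If $G(t^{(k+1)})\le0$ or $\Delta(t^{(k+1)})<0$, replace $t^{(k+1)}$ by $(x,y,x,y)$.

**Lemma 7.** *Let $t\mapsto t^+$ be the sweep in Step 1.*

(i) *The update of block $i$ increases $G$ by $\frac12(\|d_i\|+\gamma_i)\|t_i^+-t_i\|^2$, and $\|d_i\|\ge G(t)+\gamma_i$.*

(ii) *$\|\operatorname{grad}G(t)\|+\|\operatorname{grad}G(t^+)\|\le C\|t^+-t\|$, with $C$ independent of $t$.*

(iii) *For each $\lambda_0>0$, $\|t^+-t\|=O(\|\operatorname{grad}G(t)\|)$ uniformly on $\{G\ge\lambda_0\}$.*

*Proof.* At the current point, $\nabla_iG=\|d_i\|t_i^+-\gamma_it_i$ and $\langle d_i,t_i\rangle=G+\gamma_i$. Taking the inner product of the first identity with $t_i^+-t_i$ gives the increase in (i). The second identity gives the bound on $\|d_i\|$.

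The component of $\nabla_iG$ orthogonal to $t_i^+$ has norm at most $\gamma_i\|t_i^+-t_i\|$. Since $\operatorname{grad}G$ is Lipschitz, (ii) follows.

When $G>0$, the angle between $t_i$ and $d_i$ is acute, with tangent $\|\operatorname{grad}_iG\|/(G+\gamma_i)$ at the current point. This quantity bounds $\|t_i^+-t_i\|$, and induction on $i$ gives (iii). ∎

For $\gamma_i=0$, convergence is essentially the theorem of [19]. Case (a) below combines Theorem 2 with the stable-manifold method of [14]. As in [16], only preimages of null sets need to be controlled.

**Theorem 3 (Global sequence convergence).** *Every sequence generated by Algorithm 1, with or without the restart rule, converges to a KKT point of (2). The limit is diagonal in each of the following cases:*

(a) *all $\gamma_i>0$, and $t^{(0)}$ lies outside a null set depending on $\mathcal A,\alpha,\gamma$;*

(b) *$F_\alpha(t^{(k)})<-\|\mathcal A\|_F/\sqrt2$ for some $k$;*

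(c) *the restart rule is used. It then acts only finitely often.*

*Proof.* Consider first a run without restarts. If all $\gamma_i>0$, or if $G$ becomes positive, Lemmas 7 and 2 give convergence. Otherwise some $\gamma_i=0$, and the update of that block makes $G\ge0$. So $G=0$ after the first sweep. By Lemma 7, the sequence then stays at a KKT point.

Case (b) follows from Theorem 2 and the monotonicity of $G$.

(a) The update of block $i$ is a local diffeomorphism of $\mathbb D_2$ wherever $G+\gamma_i\ne0$. Indeed, it fixes the other blocks, and its derivative in $t_i$ is $\gamma_i/\|d_i\|$ times the orthogonal projection $t_i^\perp\to d_i^\perp$. The closed set $\{G=-\gamma_i\}$ is null, so preimages of null sets under each update are null. In particular, almost every run never meets these level sets.

If $G+\gamma_i<0$ at an update, then $\langle t_i^+,t_i\rangle<0$. This happens only finitely often in a convergent run. Thus the limit $\bar t$ of almost every run has a value $\lambda=G(\bar t)$ with $\lambda+\gamma_i>0$ for all $i$. Such a KKT point is fixed by the sweep, and the sweep is a local diffeomorphism there.

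Let $J$ be the derivative of the sweep at $\bar t$. Write $S=L+L^\top$, with $L$ strictly block lower triangular. Put $\Gamma=\operatorname{diag}(\gamma_i\mathrm{Id})$ and $K=\lambda\,\mathrm{Id}+\Gamma-L$. Linearizing the updates gives $KJ=\Gamma+L^\top$, that is, $K(\mathrm{Id}-J)=\mathcal H$. With $q(h)=\langle h,\mathcal Hh\rangle$ and $h'=h-Jh$, we obtain the classical Gauss–Seidel identity
$$
q(Jh)=q(h)-\langle h',(\lambda\,\mathrm{Id}+2\Gamma)h'\rangle.
$$
Since $\lambda\,\mathrm{Id}+2\Gamma$ is positive definite and $Kh'=\mathcal Hh$, there are $c,c'>0$ with
$$
q(Jh)\le q(h)-c\|\mathcal Hh\|^2\le q(h)-c'|q(h)|.
$$
If $\bar t$ is spurious, Theorem 2 provides $h$ with $q(h)<0$. Then $|q(J^kh)|$ grows exponentially, so $J$ has spectral radius greater than one.

By the center-stable manifold theorem [17, Theorem III.7], the points whose forward orbits remain in a suitable neighborhood of $\bar t$ lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such spurious points. The corresponding initial points lie in a countable union of iterated preimages of null sets, which proves (a).

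(c) Write $G[x,y]=G(x,y,x,y)$, and let $(x,y)$ be the pair from Step 2. The polarization identity used in [3, Theorem 7] is
$$
G[u+w,v-z]+G[u-w,v+z]=2\big(G[u,v]+G[u,z]+G[w,v]+G[w,z]\big)-8G(t).
$$
Its right side is at most $8(G[x,y]-G(t))$. Hence a restart never decreases $G$. It also makes $G$ positive, so the test $G\le0$ succeeds at most once.

If $\Delta(t)<0$, then $G(\cdot,v,\cdot,z)$ is indefinite. By compactness, this forces $\|v\pm z\|\ge\varepsilon_0$ for a fixed $\varepsilon_0>0$. Since $\|u+w\|^2+\|u-w\|^2=4$, the restart increases $G$ by at least $\frac12(\alpha-\max_{\mathbb D_1}f)\varepsilon_0^2$.

There are thus finitely many restarts. The remaining run converges to a KKT point with $G>0$ and $\Delta\ge0$, which is diagonal by Theorem 2. ∎

We can now state the main result.

**Theorem 4 (Convergence rate).** *Let $p\ge0$ and $\mathcal A\notin\Sigma_p$. Let $\{t^{(k)}\}$ be a run of Algorithm 1 with a diagonal limit $\bar t=(x,y,\epsilon x,\epsilon y)$, as in any of the cases (a)–(c) of Theorem 3.*

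(i) *Suppose that $p<m$, or that $p<n$ and $(x,y)$ is simple. Then the convergence is R-linear for $p=0$, and for $p\ge1$,*
$$
\|t^{(k)}-\bar t\|=O(k^{-1/p}).
$$

(ii) *For every $p\ge1$, the error is $O(k^{-1/(4\cdot9^{p-1}-2)})$. In particular, it is $O(k^{-1/(4\cdot9^{m+n-3}-2)})$ for every tensor.*

*Proof.* Since $G(\bar t)>0$, Lemma 7 gives the hypotheses of Lemma 2 for large $k$. Theorem 1 and Lemma 6 supply the KL inequality. The last assertion is the case $p=m+n-2$. ∎

**Remark 1.** The sets $\Sigma_p$ do not depend on $\alpha$, $\gamma$ or $t^{(0)}$. As in (3), the implied constants depend on the run. For $m=n=3$, the exponent in (3) is below $10^{-12}$ in absolute value. In this case Theorem 4 gives linear convergence outside codimension one, $O(k^{-1})$ outside codimension two, and $O(k^{-1/2})$ outside codimension three.

## 6 Lower bounds

Suppose that the Hessian of $g\in\mathcal W$ in the variables other than $\xi_1$ is positive definite at $0$. Minimizing locally over these variables, with $\xi_1=s$ fixed, defines an analytic function $h_g(s)$.

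**Lemma 8.** *Let such a $g$ be the local model at $(x,y)$. Suppose that $h_g(s)=as^N+O(s^{N+1})$, with $a>0$ and $N\ge3$. Then, for all $\gamma_i\ge0$ and all initial points in a nonempty open set, Algorithm 1 converges to $\bar t=(x,y,x,y)$ with*
$$
\|t^{(k)}-\bar t\|\asymp k^{-1/(N-2)}.
$$

*Proof.* By the Morse lemma with parameters, $g=s^N+\|\chi\|^2$ in suitable coordinates. Rescaling $s$ and $\chi$ gives the same form for $f-\mu$.

By symmetry, the normal derivative of $F_\alpha$ vanishes along $\{u=w,\ v=z\}$. At $\bar t$, its Hessian on a nonzero normal vector $(a',b',-a',-b')$ is
$$
2G(\bar t)(\|a'\|^2+\|b'\|^2)+2G[a',y]+2G[x,b']>0.
$$
A second use of the Morse lemma, with more variables $\chi$, gives
$$
H:=F_\alpha-F_\alpha(\bar t)=s^N+\|\chi\|^2.
$$
The restart rule is inactive near $\bar t$. By Lemma 7, there are $c\in(0,1)$ and $C>0$ such that, near $\bar t$,
$$
H^+\le H-c\|\chi\|^2,\qquad|s^+-s|+\|\chi^+-\chi\|\le C(\|\chi\|+|s|^{N-1}).
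$$

Let $\Omega=\{s>0,\ \|\chi\|<\kappa s^{N-1},\ H<\varepsilon\}$. On $\Omega$ we have $|s^+-s|\le C(\kappa+1)s^{N-1}$, so $s^+/s\to1$ uniformly as $\varepsilon\to0$. Moreover,
$$
\|\chi^+\|^2\le(1-c)\|\chi\|^2+s^N-(s^+)^N\le\big[(1-c)\kappa^2+NC(\kappa+1)\big]s^{2N-2}.
$$
Choose $\kappa$ so that the bracket is less than $\kappa^2$, and then choose $\varepsilon$ small. The set $\Omega$ is then invariant.

The only critical point in the closure of $\Omega$ is $\bar t$, so every run from $\Omega$ converges to $\bar t$. The bound on $|s^+-s|$ gives $(s^+)^{2-N}\le s^{2-N}+C'$, and hence the lower estimate. The upper estimate follows from Lemma 2, because $H$ satisfies $\mathrm{KL}(N)$. ∎

**Theorem 5.** *For $1\le p\le2n-2$ there is a semialgebraic set of codimension $p$ in $\mathbb B$ with the following property. For each tensor in it, each $\alpha$ satisfying (4) and all $\gamma_i\ge0$, Algorithm 1 converges from a nonempty open set of initial points to a point $(x,y,x,y)$ with $(x,y)$ simple, and its error has exact order $k^{-1/p}$.*

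*Proof.* Put $\eta_0=1$ and
$$
g_*=\sum_{j=1}^{n-1}(\eta_j-\xi_1\eta_{j-1})^2+\sum_{i=2}^{m-1}\xi_i^2.
$$
For $g\in\mathcal W$ near $g_*$, write $h_g(s)=\sum_{i\ge2}c_i(g)s^i$. The coefficients are rational in $g$ and vanish at $g_*$.

The derivative of $h_g$ at $g_*$ in a direction $B$ is the restriction of $B$ to the curve $\xi=(s,0,\dots,0)$, $\eta_j=s^j$. The directions $B=\xi_1^2\eta_j\eta_l$ give all of $s^2,\dots,s^{2n}$. Hence $(c_2,\dots,c_{2n})$ is a submersion at $g_*$, and the conditions
$$
c_2=\dots=c_{p+1}=0<c_{p+2}
$$
define a nonempty manifold $\mathcal M$ of codimension $p$ near $g_*$.

For $g\in\mathcal M$, the origin is a simple and isolated critical point, and Lemma 8 applies with $N=p+2$. A tensor has only finitely many isolated KKT points. So $\Pi$ is finite-to-one on $\mathbb D_1\times\mathbb R\times\mathcal M$, and its image has codimension $p$. ∎

Theorem 5 for $p$ shows that the exponent in Theorem 4(i) cannot be improved. Theorem 5 for $p+1$ shows that the codimension cannot be increased.

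**Example 2.** Repeated squaring, as in the examples recalled in [13], shows that $p$ must be restricted. With $\xi_m=0$, let
$$
g=\sum_{i=1}^{m-1}\big[(\xi_i-\eta_i)^2+(\xi_{i+1}-\xi_i\eta_i)^2\big]+\sum_{j=m}^{n-1}\eta_j^2.
$$
Take as coordinates $s=\xi_1$ and the vector $\chi$ of all the expressions being squared, except $\xi_m-\xi_{m-1}\eta_{m-1}$. Then
$$
g=\|\chi\|^2+\big(s^{2^{m-1}}+O(\|\chi\|)\big)^2\asymp\|\chi\|^2+s^{2^m}.
$$
Lemma 8 gives the rate $k^{-1/(2^m-2)}$. For large $m=n$, the number $2^m-2$ exceeds the dimension of $\mathbb B$.

The KL estimate already fails at a value of $p$ that is linear in $m$.

**Theorem 6.** *Let $3\le m\le n$. There is a semialgebraic set of codimension $3m$ in $\mathbb B$ on which $\mathrm{KL}(3m+2)$ fails at some KKT point of (1). Thus Theorem 1(i) does not extend to $p=3m$.*

*Proof.* Put $\tau=\eta_1$ and $s=\xi_1$. Let $\mathcal W_1\subset\mathcal W$ consist of the polynomials that vanish, together with their gradients, on the $\tau$-axis. The excluded monomials are $\tau^2$, $\tau\eta_j$ for $j\ge2$, $\tau\xi_i$ and $\tau^2\xi_i$. So $\mathcal W_1$ has codimension $2m+n-3$. Let
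$$
g_*=\sum_{i=1}^{m-2}(\xi_{i+1}-\tau\xi_i)^2+(\eta_2-\xi_1)^2+\sum_{j=3}^{n-1}\eta_j^2-\xi_1^2\eta_2\in\mathcal W_1.
$$
For $g\in\mathcal W_1$ near $g_*$, minimize locally over all variables except $\tau$ and $s$. The minimizer vanishes when $s=0$, so the result has the form
$$
h(\tau,s)=s^2\big(b_g(\tau)-s\,c_g(\tau,s)\big),\qquad b_{g_*}=0,\quad c_{g_*}(0,0)=1.
$$

The derivative of $b_g$ at $g_*$ in the direction $\tau^a\xi_i\xi_l$, $0\le a\le2$, is $\tau^{a+i+l-2}$. These directions give all of $1,\tau,\dots,\tau^{2m-2}$, and $2m-2\ge m+1$. Hence the condition $\operatorname{ord}b_g=m+1$ defines a nonempty manifold of codimension $m+1$ in $\mathcal W_1$.

For $g$ on this manifold, $\partial_sh$ vanishes along an analytic arc with $s(\tau)\sim2b_g(\tau)/(3c_g(0,0))$. On this arc, $h$ has order $3m+3$. On its lift to the $\zeta$-space, all partial derivatives of $g$ except $\partial_\tau g$ vanish. So $\nabla g$ has order $3m+2$ there, and $\mathrm{KL}(3m+2)$ fails.

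It remains to count dimensions. The $\tau$-axis is recovered from $g$ as the kernel of $\nabla^2_{\eta\eta}g(0)$. Rotating it in the $\eta$-space therefore adds $n-2$ dimensions. We obtain a semialgebraic set $\mathcal M\subset\mathcal W$ of codimension
$$
(2m+n-3)+(m+1)-(n-2)=3m.
$$

By the KL inequality, KKT points near the base point have the same value $\mu$. They thus satisfy $h=\partial_sh=0$, which forces $s=0$. For small $\tau\ne0$ we have $\partial_s^2h(\tau,0)=2b_g(\tau)\ne0$. So the base point is isolated in the semialgebraic set of KKT points whose Hessian has corank two.

It follows that $\Pi$ is finite-to-one on $\mathbb D_1\times\mathbb R\times\mathcal M$. Its image has codimension $3m$. ∎

## 7 Conclusions

We have determined the exact relation between the convergence rate of PAM and the codimension of the exceptional tensors for $p<\min\{m,n\}$, and for $p<\max\{m,n\}$ at simple KKT points. In these ranges, the rate $k^{-1/p}$ holds outside codimension $p+1$ and is attained in codimension $p$. The new rates do not cover runs without restarts that end at spurious points, which need not yield KKT points of (1).

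Two questions remain open. At which $p$ between $m$ and $3m$ does Theorem 1(i) first fail? And what is the correct rate beyond that point, where we do not expect Theorem 4(ii) to be sharp?
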